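# Exact Asymptotic Efficiency of the Modified Piyavskii Algorithm on Almost Every Interval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Piyavskii algorithm maximizes a univariate function with $f''\ge -M$ by evaluating it at the top of a piecewise parabolic upper bound. We ask what becomes, as the tolerance $\varepsilon$ tends to zero, of the ratio between its number of evaluations $n_B$ and the number $n_{ref}$ needed by a best possible bound. Let $f\in C^2$ have a unique maximizer $z$, which is interior, and put $\kappa=-f''(z)/M$. The following holds for almost every search interval containing $z$. If $0<\kappa<1$, the ratio converges to an explicit number $R(\kappa)$, and $R$ decreases from $1/\ln 2=1.4426\ldots$ to $1$. If $\kappa=0$ and $f'$ vanishes like a power, the ratio is asymptotically a nonconstant periodic function of $\ln\varepsilon$ with mean $1/\ln2$. If $\kappa=1$ and $M+f''$ vanishes like a power of exponent at least two, then $n_B=n_{ref}+O(1)$, and both are of order $\ln\ln(1/\varepsilon)$. These cases include all analytic functions with such a maximizer, except the parabolas with $f''\equiv-M$.

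**Keywords:** Global Optimization; Piyavskii's Algorithm; Rate of Convergence; Invariant Density

## 1. Introduction

Let $X$ be a compact interval, let $f\in C^2(X)$, and let $M>0$ be a known constant with $f''\ge -M$. Given $[a,b]\subset X$ and $\varepsilon>0$, the problem is to find a point whose value is provably within $\varepsilon$ of the maximum $f^*$ of $f$ on $[a,b]$.

Between two evaluation points, $f$ lies below the interpolating parabola with second derivative $-M$. The algorithm of Ellaia, Es-Sadek and Kasbioui [1] evaluates $f$ at $a$ and $b$, and then always at a highest point of the resulting piecewise bound. As in [1], we use three counts:

- $n_B(\varepsilon)$ is the number of evaluations after which the top of the bound exceeds the best value found by at most $\varepsilon$. This is the stopping time.
- $n_C(\varepsilon)$ is the number after which the top is at most $f^*+\varepsilon$.
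- $n_{ref}(\varepsilon)$ is the least number of points, including $a$ and $b$, whose bound has top at most $f^*+\varepsilon$. The convention of [1] at the two ends changes it by a bounded amount.

The method goes back to Piyavskii [2] and Shubert [3] for Lipschitz functions, and parabolic bounds appear in Brent [4] and in Le Thi and Ouanes [5]. Danilin [6] compared the Lipschitz algorithm with a best bound, and Hansen, Jaumard and Lu [7] obtained the sharp worst-case factor $4$. Bouttier *et al.* [8], Bachoc *et al.* [9] and Zhao [10] give instance-dependent Lipschitz bounds which, without noise, match up to constant factors. Gokcesu and Gokcesu [11] bound the cumulative regret of the parabolic algorithm. For that algorithm, [1] gives the estimate $n_B\le4n_{ref}+1$, which we do not use, and tabulates ratios between $1.37$ and $1.85$ on fourteen test functions.

We ask whether this ratio has a limit, and what the limit depends on. To our knowledge this has not been considered. Throughout, $f$ attains its maximum over $X$ at a single point $z$, which is interior to $X$, and $a<z<b$. "Almost every interval" refers to Lebesgue measure on the pairs $(a,b)$, with $f$ and $M$ fixed. Put $\kappa=-f''(z)/M$ and $L=\ln(1/\varepsilon)$. We assume one of the following, where $\beta>0$ and $w\to0$:

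- **(H1)** $0<\kappa<1$.
- **(H2)** $\kappa=0$ and $f'(z+w)\sim-\beta p|w|^{p-2}w$ for some $p>2$.
- **(H3)** $\kappa=1$ and $M+f''(z+w)\sim\beta|w|^{d-1}$ for some $d\ge3$.

Our main result, Theorem 1, is that under (H1), for almost every interval,

$$\lim_{\varepsilon\to0}\frac{n_B}{n_{ref}}=R(\kappa):=\frac{(\operatorname{artanh}\sqrt\kappa)^2}{\Lambda(\kappa)},\qquad \Lambda(\kappa):=\int_0^\kappa\frac{\ln\frac{2}{1-s}}{1-s^2}\,ds. \tag{1}$$

This number lies strictly between $1$ and $1/\ln2$. Theorems 2 and 3 treat (H2) and (H3). Section 7 shows that exceptional intervals exist, and that randomizing finitely many evaluations gives the same conclusions almost surely on any fixed interval.

Rescaling the current interval and averaging along the resulting orbit is the method that Pronzato, Wynn and Zhigljavsky [12] use for line search. The map that we meet is, up to a symmetry, the member $r=-2\kappa/(1-\kappa)$ of a family studied by Giampieri and Isola [13] and by Degli Esposti, Isola and Knauf [14], where its invariant density is found. A global algorithm, however, also splits intervals that miss the maximizer. The new point is that these are counted by the same density, continued beyond the domain of the map. An area estimate then passes from quadratic functions to all $C^2$ functions satisfying (H1).

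## 2. The Bounding Function and the Tree of Subproblems

After a translation and a rescaling of $f$ and $\varepsilon$, we may take $z=0$, $f^*=0$ and $M=2$. We keep the name $\beta$ for the rescaled constant. The function $g(w)=f(w)+w^2$ is convex, $g(0)=g'(0)=0$, and $g''>0$ on a punctured neighbourhood of $0$.

For $I=[x,y]$, let $m$ be the midpoint and $\ell=\ell(I)$ the half-length. The bound $\Phi_I$ is the chord of $g$ over $I$ minus $w^2$. Its vertex is at

$$u=m+\frac{f(y)-f(x)}{2(y-x)}=\frac{g(y)-g(x)}{2(y-x)}.$$

Put $e(I)=\max_I\Phi_I$. If $u\notin I$, then $e(I)=\max(f(x),f(y))$. If $u\in I$, then

$$e(I)=\tfrac12\big(f(x)+f(y)\big)+\ell^2+(u-m)^2. \tag{2}$$

**Lemma 1.** *Let $\varepsilon\ge0$ and $H_\varepsilon=\sqrt{\varepsilon-f}$.*

1. *$e$ is monotone under inclusion, and $e(I)\le\max(f(x),f(y))+\ell^2\le\ell^2$.*
2. *$e(I)\le\varepsilon$ if and only if $y-x\le H_\varepsilon(x)+H_\varepsilon(y)$.*
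3. *If $0\in I$, then $e(I)>0$.*

**Proof.** 1) Chords of $g$ decrease when the interval shrinks. Also, $\Phi_I$ exceeds the chord of $f$ by at most $\ell^2$.

2) If $u\in I$, then $y-x=\sqrt{e(I)-f(x)}+\sqrt{e(I)-f(y)}$, which gives the equivalence. Otherwise $|f(y)-f(x)|>(y-x)^2$, and both statements hold.

3) We have $g>0$ away from $0$. So $\Phi_I(0)>0$ if $0$ is interior, and $\Phi_I$ increases from $0$ into $I$ if $0$ is an endpoint. ∎

Call $I$ *active* if $e(I)>0$. Then $u$ is interior, and $I$ has the children $I^-=[x,u]$ and $I^+=[u,y]$. Let $\mathcal T$ be the tree with root $[a,b]$ that contains the children of each active member. We call its members *cells*. By Lemma 1, the algorithm splits the active cells in order of decreasing $e$, so

$$n_C(\varepsilon)=2+\#\{I\in\mathcal T: e(I)>\varepsilon\}.$$

**Lemma 2.** *Every neighbourhood of $0$ contains all but finitely many cells.*

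**Proof.** The intervals with $\ell\ge r>0$ and $e\ge0$ form a compact set. For each of them $u$ is interior: if $e(I)=0$, then $0\notin I$, so both endpoint values are negative. Hence splitting such an interval shortens it by at least a fixed amount, and only finitely many cells have $\ell\ge r$. An active cell has an endpoint where $f>-\ell^2$, so short active cells and their children are close to $0$. ∎

**Lemma 3.** *Let $E$ be a null subset of $Q=\{(x,y):x<0<y\}$. For almost every $(a,b)$, no cell belongs to $E$, and $0$ is never an evaluation point.*

**Proof.** We have

$$\partial_yu=\tfrac12\int_0^1\xi\, g''(x+\xi(y-x))\,d\xi,\qquad \partial_xu=\tfrac12\int_0^1(1-\xi)\,g''(x+\xi(y-x))\,d\xi, \tag{3}$$

and both are positive on $Q$. Thus $(x,y)\mapsto(x,u)$ and $(x,y)\mapsto(u,y)$ are diffeomorphisms from $Q$ onto their images. Apply their inverses repeatedly to the null set $E\cup\{u=0\}$. ∎

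In Sections 4 to 6 we assume that $0$ is never evaluated. The cells containing $0$ then form a chain $I_0\supset I_1\supset\cdots$ of *central* cells. Its *itinerary* is the sequence of signs $\omega_k$ with $I_k=I_{k-1}^{\omega_k}$. By Lemmas 2 and 3, it suffices to prove a property of the tail of this chain for almost every $I_0$ in

$$\Delta=\{(x,y)\in Q:\ y-x<r_0\},$$

where $r_0$ is as small as we please.

**Remark 1.** Let $[x,y]$ be the central cell present after $n_C(\eta)$ evaluations. It has $e\le\eta$, and it shrinks to $0$ as $\eta\to0$. From the definitions,

$$n_C(\varepsilon)\le n_B(\varepsilon)\le n_C(\eta)\quad\text{whenever}\quad \eta-\max(f(x),f(y))\le\varepsilon. \tag{4}$$

Since $f(w)\ge-w^2$, we have $-\max(f(x),f(y))\le\ell^2$.

## 3. Size of the Reference Bound

**Proposition 1.** *For every interval, as $\varepsilon\to0$:*

- *under (H1), $n_{ref}\sim L/(2\operatorname{artanh}\sqrt\kappa)$;*
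- *under (H2), $n_{ref}\sim V_p\,\beta^{-1/p}\varepsilon^{1/p-1/2}$, where $V_p=\int_0^\infty(1+v^p)^{-1/2}dv$;*
- *under (H3), $n_{ref}=2\ln L/\ln d+O(1)$.*

**Proof.** Call $I$ *good* if $e(I)\le\varepsilon$. Subintervals of good intervals are good. For fixed $r$ and $K$, a bounded number of good intervals covers the regions $|w|\ge r$ and $|w|\le K\sqrt\varepsilon$.

• **Case (H1).** Take $0<k_1<\sqrt\kappa<k_2<1$. For suitable $r$ and $K$, we have $k_1|w|\le H_\varepsilon(w)\le k_2|w|$ when $K\sqrt\varepsilon\le|w|\le r$. By Lemma 1, an interval in the positive part of this region is good if $\ln(y/x)\le2\operatorname{artanh}k_1$, and only if $\ln(y/x)\le2\operatorname{artanh}k_2$. The negative part is similar, and the two parts have total logarithmic length $L+O(1)$.

• **Case (H2).** We have $|H_\varepsilon'|=O(|w|^{p/2-1})$ uniformly in $\varepsilon$. Given $0<\delta<1$, choose $r$ so that $|H'_\varepsilon|\le\delta$ on $[-r,r]$. There,

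$$|H_\varepsilon(x)+H_\varepsilon(y)-2H_\varepsilon(w)|\le\delta(y-x)\qquad(w\in I).$$

So $I$ is good if $\int_I dw/(2H_\varepsilon)\le1/(1+\delta)$, and only if this integral is at most $1/(1-\delta)$. Hence $n_{ref}\sim\int_a^b dw/(2H_\varepsilon)$. Substitute $w=(\varepsilon/\beta)^{1/p}v$ and use dominated convergence.

• **Case (H3).** Here $g(w)\sim\gamma|w|^{d+1}$ for some $\gamma>0$. For small $y>0$ and $0<x<y$, we claim that

$$x\ge\tfrac\gamma3y^d\ \Rightarrow\ e([x,y])\le0,\qquad x\le\tfrac\gamma5y^d\ \Rightarrow\ e([x,y])\ge\tfrac{\gamma^2}{21}y^{2d}. \tag{5}$$

By monotonicity it suffices to check the cases of equality. The first follows from Lemma 1 and $H_0(w)=w-(\gamma/2+o(1))w^d$. In the second, $u\sim\gamma y^d/2$ and $e=g(x)+u(u-2x)$.

An iteration $y\mapsto\text{const}\cdot y^d$ takes $\ln L/\ln d+O(1)$ steps from a small fixed $r$ to any fixed positive power of $\varepsilon$. Apply the first implication down to $\sqrt\varepsilon$ and the second down to $\varepsilon^{1/(3d)}$, on both sides of $0$. ∎

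## 4. Efficiency at a Nondegenerate Maximum

In this section we assume (H1).

### 4.1. Shapes of Cells

The *shape* of $I$ is $t=t(I)=m/\ell$. The central cells are those with $|t|<1$. Put $c=(1-\kappa)/2$ and $\tau=\kappa^{-1/2}$, and fix $T$ with $\tau<T<1/\kappa$. For $\sigma=\pm1$, define

$$\lambda_\sigma(t)=\frac{1+\sigma\kappa t}{2},\qquad F_\sigma(t)=\frac{(2-\kappa)t+\sigma}{1+\sigma\kappa t},\qquad G_\sigma(t)=F_\sigma^{-1}(t)=\frac{t-\sigma}{2-\kappa-\sigma\kappa t}.$$

**Lemma 4.** *Let $I$ shrink to $0$. If $I$ is active, then $|t|\le\tau+o(1)$. Uniformly for $|t|\le T$, the point $u$ is interior and*

$$e(I)=(1-\kappa)\ell^2\big(1-\kappa t^2+o(1)\big),\qquad \ell(I^\sigma)=\ell\,\big(\lambda_\sigma(t)+o(1)\big),\qquad t(I^\sigma)=F_\sigma(t)+o(1).$$

**Proof.** Since $f'(w)=-2\kappa w+o(w)$, we have $u=(1-\kappa)m+o(|m|+\ell)$. The right side of (2) therefore equals $(1-\kappa)(\ell^2-\kappa m^2)+o(m^2+\ell^2)$. All the assertions follow from these two expansions and $\kappa T<1$. ∎

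Let $h(t)=1/(1-\kappa^2t^2)$. Direct calculation gives, for $|t|\le T$,

$$G_\sigma'(t)=\frac{\lambda_\sigma(G_\sigma t)^2}{c},\qquad h(G_\sigma t)\,G_\sigma'(t)=\frac1{2(1-\sigma\kappa t)}=\lambda_\sigma(t)\,h(t). \tag{6}$$

We have $G_-[-1,1]=[0,1]$ and $G_+[-1,1]=[-1,0]$, with $G_-(1)=1$ and $G_+(-1)=-1$. By (6), on $[-T,T]$ both maps contract the metric $h\,dt$ by the factor $\theta=(1+\kappa T)/2<1$. Consequently they map $[-\tau,\tau]$ into $(-\tau,\tau)$, and all sufficiently long compositions map it into any given neighbourhood of $[-1,1]$.

### 4.2. The Central Cells

Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $h$. For $\psi\in C[-1,1]$, put

$$P\psi(t)=\sum_\sigma\lambda_\sigma(t)\,\psi(G_\sigma t).$$

This is a Markov operator, since $\lambda_-+\lambda_+=1$. The next lemma uses a standard argument; see Keane [15].

**Lemma 5.** *$\mu$ is the only stationary probability measure of $P$.*

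**Proof.** Stationarity follows from (6). In the metric $h\,dt$,

$$\operatorname{Lip}(P\psi)\le\theta\operatorname{Lip}(\psi)+K\|\psi\|_\infty.$$

So for Lipschitz $\psi$, a subsequence of the Cesàro means of $P^k\psi$ converges uniformly to some $\phi$ with $P\phi=\phi$. The sets where $\phi$ is largest and smallest are closed and invariant under $G_-$, so both contain $1$. Thus $\phi$ is constant, and every stationary probability measure gives $\psi$ this constant as its integral. ∎

**Proposition 2.** *For almost every interval, the shapes $t_k=t(I_k)$ are equidistributed with respect to $\mu$, and*

$$\frac1n\ln\ell(I_n)\to-\chi,\qquad \chi=\int\ln\frac2{1-\kappa|t|}\,d\mu=\frac{\Lambda(\kappa)}{\operatorname{artanh}\kappa}.$$

**Proof.** Let $I_0\in\Delta$. By Lemma 4 the lengths of the $I_k$ decrease at a uniform geometric rate. Hence the errors at step $k$ tend to $0$ as $k\to\infty$, uniformly in $I_0$.

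For a word $\omega\in\{\pm\}^n$, define

$$s_n=0,\qquad s_{k-1}=G_{\omega_k}(s_k),\qquad W(\omega)=\prod_{k=1}^n\lambda_{\omega_k}(s_k).$$

Then $W$ is a probability measure on words, under which $s_n,s_{n-1},\dots,s_0$ is a Markov chain with operator $P$.

Let $E_\omega\subset\Delta$ be the set of $I_0$ whose itinerary begins with $\omega$. On this set $t_{k-1}=G_{\omega_k}(t_k)+o(1)$. By contraction,

$$\sum_{k=0}^n|t_k-s_k|=o(n), \tag{7}$$

uniformly in $\omega$ and $I_0$. Lemma 4 then gives

$$\ell(I_n)\le\bar\ell:=e^{o(n)}\prod_{k=1}^n\lambda_{\omega_k}(s_{k-1}).$$

Both derivatives in (3) tend to $g''(0)/4=c$. So the map $I_0\mapsto I_n$, which is injective on $E_\omega$, has Jacobian $c^ne^{o(n)}$. Its image lies in a triangle of area $2\bar\ell^{\,2}$. Using both identities in (6), we obtain

$$\operatorname{area}(E_\omega)\le e^{o(n)}\prod_{k=1}^n\frac{\lambda_{\omega_k}(s_{k-1})^2}{c}=e^{o(n)}\prod_{k=1}^nG'_{\omega_k}(s_k)=e^{o(n)}\,\frac{h(s_n)}{h(s_0)}\,W(\omega). \tag{8}$$

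Let $\psi$ be continuous with $|\psi|\le1$. Under $W$, the quantities $\psi(s_{k-1})-P\psi(s_k)$, for $k=n,\dots,1$, are martingale differences bounded by $2$. By Azuma's inequality [16], their sum exceeds $\delta n$ in modulus with probability at most $2e^{-\delta^2n/8}$. By (8), the corresponding sets of $I_0$ have summable areas. The Borel–Cantelli lemma and (7) give

$$\frac1n\sum_{k<n}(\psi-P\psi)(t_k)\to0\quad\text{for almost every }I_0.$$

Apply this to a countable dense family of $\psi$. Every limit of the empirical measures of $(t_k)$ is then stationary, and so equals $\mu$.

Finally, the central child is the left one exactly when $u=\ell((1-\kappa)t+o(1))$ is positive. Hence $\ell(I_{k+1})/\ell(I_k)=(1-\kappa|t_k|)/2+o(1)$, which gives the limit $-\chi$. ∎

### 4.3. All Active Cells

**Proposition 3.** *Suppose that the conclusions of Proposition 2 hold. As $r\to0$, the measures*

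$$\nu_r=\frac1{\ln(1/r)}\sum_{I\in\mathcal T\text{ active},\ \ell(I)\ge r}\delta_{t(I)}$$

*converge weakly to the measure $\nu^*$ with density $\kappa h/(2\Lambda(\kappa))$ on $[-\tau,\tau]$.*

**Proof.** We disregard finitely many cells. Every remaining active cell has $|t|\le T$, and each of its children has a fraction of its length in $[\lambda_0,1-\lambda_0]$, where $\lambda_0=(1-\kappa T)/4$.

• **Step 1: boundedly many cells per scale.** Fix $K$. The active cells with $r\le\ell\le Kr$ lie in $|w|\le(T+1)Kr$. Each point is interior to boundedly many of them, because lengths decrease geometrically along a chain. Their number is therefore bounded independently of $r$. It follows that the masses of the $\nu_r$ are bounded. Let $\nu$ be a limit along a sequence $r\to0$. By Lemma 4 it is supported on $[-\tau,\tau]$.

• **Step 2: a balance equation.** With finitely many exceptions, each cell counted by $\nu_r$ is a child of another one. So $\nu(\psi)\le\sum_\sigma\nu(\psi\circ F_\sigma)$ for continuous $\psi\ge0$ with compact support.

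Suppose that the support lies in $(-\tau,\tau)$. By Lemma 4, all but finitely many cells with shape in the support are active. By Step 1, only boundedly many children of counted cells have $\ell<r$. Equality therefore holds for such $\psi$. Thus, for Borel sets $A\subset[-\tau,\tau]$,

$$\nu(A)\le\nu(G_-A)+\nu(G_+A),\quad\text{with equality if }A\subset(-\tau,\tau). \tag{9}$$

• **Step 3: the interval $(-1,1)$.** By Proposition 2, the number of central cells with $\ell\ge r$ is asymptotic to $\ln(1/r)/\chi$. So on $(-1,1)$ we have $\nu=\mu/\chi=\nu^*$.

• **Step 4: no mass at $\pm1$.** Let $I=[x,y]$ be active with $1<t(I)<1+\delta$, where $\delta<1/2$. Then $0<x<\delta y$. Let $I_k$ be the first central cell of length less than $y$. Its length is at least $\lambda_0y$.

Neither of $I$ and $I_k$ contains the other, so their interiors are disjoint. The right endpoint of $I_k$ is therefore at most $x$, which gives

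$$0<1+t_k\le2\delta/\lambda_0.$$

The lengths of $I$ and $I_k$ are comparable, uniformly in $\delta$. By Step 1, each $k$ arises from boundedly many $I$. Equidistribution now yields

$$\limsup_{r\to0}\nu_r\big((1-\delta,1+\delta)\big)=O(\delta).$$

Hence $\nu(\{1\})=0$, and likewise $\nu(\{-1\})=0$.

• **Step 5: continuation.** By (6) and $\lambda_-+\lambda_+=1$, the measure $\nu^*$ also satisfies the equality in (9). So does the finite signed measure $\nu'=\nu-\nu^*$, which vanishes on $[-1,1]$.

Since $G_+(1)=0$, we can choose $0<\delta<\tau-1$ so that $G_+$ maps $(1,1+\delta)$ into $(-1,1)$. For $A\subset(1,1+\delta)$ we get $\nu'(A)=\nu'(G_-^nA)$ for all $n$. The right side tends to $0$, because the intervals $G_-^n(1,1+\delta)$ decrease to the empty set. The same argument applies at $-1$, so $\nu'$ vanishes on $(-1-\delta,1+\delta)$.

For any $A\subset(-\tau,\tau)$, iterating (9) expresses $\nu'(A)$ as a sum of terms $\nu'(G_{\sigma_1}\cdots G_{\sigma_n}A)$. These all vanish for large $n$. Finally, the inequality in (9) gives $\nu(\{\pm\tau\})=0$. Therefore $\nu=\nu^*$. ∎

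**Theorem 1.** *Assume (H1). For almost every interval,*

$$n_B\sim n_C\sim C(\kappa)\ln\frac1\varepsilon,\qquad C(\kappa)=\frac{\operatorname{artanh}\sqrt\kappa}{2\Lambda(\kappa)},$$

*and $n_B/n_{ref}\to R(\kappa)$. The function $R$ is strictly decreasing, with $R(0^+)=1/\ln2$ and $R(1^-)=1$.*

**Proof.** The mass of $\nu^*$ is $2C(\kappa)$. A cell with $e>\varepsilon$ is active and has $\ell\ge\sqrt\varepsilon$. Conversely, fix $\delta>0$. By Lemma 4 there is $K$ such that, apart from a fixed finite set of cells, $|t|<\tau-\delta$ and $\ell\ge K\sqrt\varepsilon$ imply $e>\varepsilon$. Proposition 3 therefore gives $n_C\sim C(\kappa)L$.

Small central cells have $e\ge\frac12(1-\kappa)^2\ell^2$. So (4) applies with $\eta$ a fixed multiple of $\varepsilon$, and $n_B\sim n_C$. Proposition 1 now gives (1).

The quotient of the derivatives of the numerator and denominator of $R$ is

$$\frac{(1+\kappa)\kappa^{-1/2}\operatorname{artanh}\sqrt\kappa}{\ln\frac2{1-\kappa}}=\frac{1+\sum_{n\ge1}\frac{4n}{4n^2-1}\kappa^n}{\ln2+\sum_{n\ge1}\frac1n\kappa^n}=:\frac{\sum a_n\kappa^n}{\sum b_n\kappa^n}.$$

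The ratios $a_n/b_n$ are $1/\ln2,\ 4/3,\ 16/15,\dots$, and they decrease strictly to $1$. The derivative of the quotient has numerator

$$\sum_{i<j}(j-i)(a_jb_i-a_ib_j)\kappa^{i+j-1}<0.$$

Since $\sum b_n=\infty$, the quotient decreases from $1/\ln2$ to $1$. The number $R(\kappa)$ is its mean over $(0,\kappa)$ with respect to $d\Lambda$, and $\Lambda(1^-)=\infty$. The last assertion follows. ∎

Equivalently, under (H1) and for almost every interval, the certified error after $n$ evaluations is $\exp(-(1+o(1))\,n/C(\kappa))$.

## 5. Efficiency at a Flat Maximum

For $p>2$, define the continuous $1$-periodic function

$$\Pi_p(s)=\frac1{V_p}\sum_{k\in\mathbb Z}2^{-s-k}\big(4^{s+k}-1\big)_+^{1/p}.$$

**Theorem 2.** *Assume (H2). If $z$ is never evaluated, and so for almost every interval, there is $s_0$ such that*

$$\frac{n_B}{n_{ref}}=\Pi_p\Big(s_0+\log_4\frac1\varepsilon\Big)+o(1).$$

*The function $\Pi_p$ is not constant, takes values in $[1,2]$, and has mean $1/\ln2$.*

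**Proof.** For a small active cell, (2) gives $-f(x)-f(y)<4\ell^2$. Hence $|w|^p=O(\ell^2)$ and $f'(w)=O(\ell^{2-2/p})$ on the cell. Each child therefore has half-length $\frac\ell2(1+O(\ell^{1-2/p}))$. The same estimates on $w$ and $f'$ then hold for the children, and so for all small cells. By (2),

$$e(I)=\ell^2-\beta|w|^p+o(\ell^2)\qquad\text{for every }w\in I. \tag{10}$$

The errors $O(\ell^{1-2/p})$ are uniformly summable along chains. For each $j$, all but finitely many cells descend from $I_j$. Thus there is $s_0$ such that, uniformly as $k\to\infty$, every cell of generation $k$ has half-length $(1+o(1))\ell_k$, where $\ell_k=2^{s_0-k}$.

For large $k$, these cells cover $\{w:\beta|w|^p\le\ell_k^2\}$. Indeed, a cell of generation $j<k$ containing such a $w$ is active: this follows from (10) if $j$ exceeds a fixed $j_0$, and otherwise the cell is central.

By (10), the number of cells of generation $k$ with $e>\varepsilon$ is therefore

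$$\beta^{-1/p}\,\frac{(\ell_k^2-\varepsilon)_+^{1/p}}{\ell_k}+o\big(\ell_k^{2/p-1}\big),$$

uniformly in $\varepsilon$. For large $k$ it is zero when $\ell_k^2<\varepsilon/2$. The quantities $\ell_k^{2/p-1}$ grow geometrically, so summation gives

$$n_C=\beta^{-1/p}\varepsilon^{1/p-1/2}\Big(V_p\,\Pi_p\big(s_0+\log_4\tfrac1\varepsilon\big)+o(1)\Big).$$

A small central cell has $e\sim\ell^2$, while its endpoint values are $O(\ell^p)$. So (4) applies with $\eta=(1-\delta)\varepsilon$ for every fixed $\delta\in(0,1)$. Uniform continuity of $\Pi_p$ and Proposition 1 give the formula.

Put $Y=\sqrt{1+v^p}$. Then

$$V_p\,\Pi_p(s)=\int_0^\infty\ \sum_{k:\ 2^{s+k}>Y}2^{-s-k}\ dv.$$

The inner sum lies in $[1/Y,2/Y]$, and its mean over $s\in[0,1]$ is $1/(Y\ln2)$. This gives the range and the mean. At $s=0$, the term $k=0$ in the definition of $\Pi_p$ has infinite right derivative, while the sum of the other terms is locally Lipschitz. So $\Pi_p$ is not constant. ∎

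## 6. Efficiency with an Exact Constant

**Theorem 3.** *Assume (H3). For almost every interval,*

$$n_B=n_{ref}+O(1)=\frac{2\ln\ln(1/\varepsilon)}{\ln d}+O(1).$$

**Proof.** We have $g(w)\sim\gamma|w|^{d+1}$ and $wg'(w)\sim(d+1)g(w)$. For $[x,y]\in\Delta$, put

$$A=-\ln g(x),\qquad B=-\ln g(y),\qquad Z=\min(A,B),\qquad D=|A-B|.$$

An index $n$ will refer to $I_n$. If $B<A$, then $u>0$, the central child is $[x,u]$, and $y-x\asymp e^{-B/(d+1)}$. The other case is symmetric. So each step replaces the smaller of $A$ and $B$ by

$$dZ-(d+1)\ln(1-e^{-D})+O(1). \tag{11}$$

For small $r_0$ this is at least $2Z$, whence $Z_n\ge2^{\lfloor n/2\rfloor}$. We first show that $D_n\to\infty$ almost everywhere.

• **Step 1: expansion.** Consider a segment of initial intervals $[x_0+s,y_0+s]$ in $\Delta$. By (3) and induction, the values of $s$ with a given itinerary of length $n$ form an interval. On it both endpoints of $I_n$ increase with $s$, so $A_n$ increases and $B_n$ decreases.

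When $B$ is replaced, $|dB/ds|$ is multiplied by at least

$$\frac{g'(u)/g(u)}{g'(y)/g(y)}\,\partial_yu=(1+o(1))\left(\frac{yg'(y)}{g(y)-g(x)}-\frac y{y-x}\right)\ge d-o(1).$$

For small $r_0$ this exceeds $1.7^2$, and the initial derivatives exceed $1$ in modulus. The same holds for $A$. One of the two is replaced at least $n/2$ times, so $\frac{d}{ds}(A_n-B_n)\ge1.7^n$. Hence, for each itinerary of length $n$,

$$\operatorname{length}\{s: D_n\le K\}\le2K\cdot1.7^{-n}. \tag{12}$$

• **Step 2: few itineraries.** Take $K=2^{-n}$ in (12) and sum over all $2^n$ words. By the Borel–Cantelli lemma, for almost every $s$ we eventually have $D_n>2^{-n}$. Then (11) equals $dZ_n+O(n)=(d+o(1))Z_n$.

Both coordinates are replaced infinitely often and $Z_n$ is nondecreasing, so

$$\max(A_n,B_n)\le(d+o(1))Z_n. \tag{13}$$

Two successive replacements multiply a coordinate by $d^2+o(1)$, which makes it the larger one. Thus the itinerary eventually has no three equal letters in a row.

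For fixed $n_0$, the words of length $n$ with no such triple after position $n_0$ number $O(1.62^n)$, by the Fibonacci recurrence. Apply (12) to these words with $K$ fixed. The Borel–Cantelli lemma gives $D_n\to\infty$ for almost every $s$. By Fubini's theorem, this holds for almost every $I_0\in\Delta$.

• **Step 3: counting.** Suppose that $D_n\to\infty$ and (13) holds. When $B_n<A_n$, we have $|x|=o(y)$ and $u\sim\gamma y^d/2$. By (5), the other child $[u,y]$ is inactive for large $n$. The case $A_n<B_n$ is symmetric. With Lemma 2, all but finitely many active cells are central.

Now (11) equals $dZ+O(1)$, so a coordinate that has been replaced $j$ times is of order $d^j$. By (13), $Z_n\asymp d^{n/2}$.

The number $e(I_n)$ equals $u^2$ plus the value at $0$ of the chord of $g$. Therefore

$$\text{const}\cdot\ell(I_n)^{2d}\le u^2\le e(I_n)\le\ell(I_n)^2.$$

It follows that $\ln(1/e(I_n))\asymp Z_n\asymp d^{n/2}$, and $n_C=2\ln L/\ln d+O(1)$. The same inequalities allow $\eta=\varepsilon^{2d}$ in (4), so $n_B=n_C+O(1)$. Proposition 1 completes the proof. ∎

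For example, $f=\cos$ on $X=[-\pi,\pi]$ with $M=1$ has $d=3$. On almost every interval, its certified error converges with R-order $\sqrt3$ per evaluation.

## 7. Consequences and Numerical Values

Extend $R$ continuously by $R(0)=1/\ln2$ and $R(1)=1$.

**Corollary 1.** *Let $f$ be analytic on $X$, with a unique maximizer, which is interior. Suppose that $f''\ge-M$ and $f''\not\equiv-M$. For almost every interval containing the maximizer,*

$$\lim_{S\to\infty}\frac1S\int_0^S\frac{n_B(e^{-s})}{n_{ref}(e^{-s})}\,ds=R(\kappa)\le\frac1{\ln2}.$$

**Proof.** If $\kappa=0$, then $f^*-f$ vanishes at $z$ to an even order at least four. If $\kappa=1$, then $M+f''$ vanishes there to an even order at least two. So one of (H1), (H2), (H3) holds, and Theorems 1 to 3 apply. ∎

**Remark 2 (a fixed interval).** Modify the algorithm so that a cell with $a$ or $b$ as an endpoint is split at an independent uniform point of its middle third. Lemma 2 remains valid, so only finitely many cells are affected. The first central cell with neither $a$ nor $b$ as an endpoint has an absolutely continuous law, and all but finitely many cells descend from it by the original rule. The conclusions of Theorems 1 to 3 therefore hold almost surely on *every* interval with $a<z<b$.

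**Remark 3 (exceptional intervals).** Take $f(w)=-\kappa w^2$, $M=2$ and $[a,b]=[-1,1]$, with $\kappa=3-2\sqrt2$. Then $c=\sqrt\kappa=\sqrt2-1$. The first split is at $0$, and $[0,c^k]$ is split at $c^{k+1}$. By Lemma 1, the cells $[c^{k+1},c^k]$ are inactive. The negative side is symmetric. Hence $n_B\sim L/\ln(1+\sqrt2)\sim n_{ref}$, although $R(\kappa)>1$. The words "almost every" cannot be removed from Theorem 1.

In terms of the dilogarithm,

$$\Lambda(\kappa)=-\frac12\operatorname{Li}_2\Big(-\frac{1+\kappa}{1-\kappa}\Big)-\frac{\pi^2}{24}.$$

**Table 1** lists some values. For a fixed nondegenerate maximum, $C(\kappa)\sim1/(2\sqrt\kappa\ln2)$ as $M\to\infty$. The cost thus grows like $\sqrt M$, while the limiting ratio stays below $1/\ln2$.

**Table 1. The constants of Theorem 1.**

| $\kappa$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $C(\kappa)$ | 1.293 | 0.789 | 0.511 | 0.356 | 0.202 |
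| $R(\kappa)$ | 1.42 | 1.39 | 1.35 | 1.30 | 1.21 |

These values come from the formulas, and we report no experiments. The short runs in Table 2 of [1] do not confirm them. For the first test function with $M=626.4$, where $\kappa\approx0.79$, that table reports 11 further evaluations between $\varepsilon=10^{-2}$ and $10^{-8}$. The leading term of Theorem 1 gives about $6.5$. The reported figure is closer to $\ln(10^6)/(2\sqrt\kappa\ln2)\approx11.2$, which one would expect from splitting at midpoints. We have not repeated those runs.
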